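# Retentive Capability of Optimal Accommodative Identifiers in Parallel Operation

Claude

*Autonomous unpublished manuscript*

**A recurrent neural network with fixed weights can adapt to an uncertain environment by approximating the optimal series-parallel identifier of a plant. That identifier cannot stop adapting. This letter asks whether it keeps the environment it has identified when it is afterward run in parallel, on its own outputs. For a constant environment and gaussian noise, three answers are proved. If the environments differ by no more than the noise level, one with posterior probability above 1/2 is retained forever, and 1/2 is the exact threshold. If the environment enters through one linear weight, the estimate of that weight never moves by more than 25 posterior standard deviations, whatever the prior and the inputs. If it enters through two weights that trace a curved arc, no amount of identification is enough: bounded inputs alone can make the identifier nearly certain of any environment.**

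## 1 Introduction

Building on his neural filtering theorem (Lo, 1994), Lo (2009) studied when a recurrent network with fixed weights predicts a plant almost as well as an identifier that is told the environment. He called such a network accommodative. Its target is the conditional expectation of the next plant output, and trained recurrent networks have been observed to behave like such Bayesian predictors (Mikulik et al., 2020). Lo worked in the series-parallel formulation, in which the identifier receives the plant outputs, because a parallel identifier usually receives no information about the environment.

A model obtained in the series-parallel formulation is commonly used afterward in the parallel one, with its own outputs replacing those of the plant (Narendra & Parthasarathy, 1990). A network that adapts by changing its weights can have them frozen at the switch. An accommodative identifier has nothing to freeze, and it goes on treating what it receives as evidence. It is natural to ask whether it retains what it has learned.

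Earlier work treats neighboring questions. If a Bayesian predictor is fed random samples from its predictive distribution, its posterior is a martingale (Doob, 1949; Fong, Holmes, & Walker, 2023). Parallel operation feeds back the mean, and the martingale property is lost. Posteriors can oscillate on data from outside the model (Berk, 1966; Nyarko, 1991), and sequence models can mistake their own actions for evidence (Ortega et al., 2021). Jones (2026) found chaos in language models fed their own expected embeddings. With a constant input and small steps, the recursion studied here becomes a reverse diffusion with the noise deleted, which Karczewski, Heinonen, and Garg (2025) use to seek points of high density. To our knowledge, retention under arbitrary inputs has not been studied.

Parallel operation is formulated in section 2. Section 3 shows that a sufficiently probable environment is retained and finds the threshold. Section 4 proves a bound, valid for every prior, when the environment enters through a single weight.

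The most unexpected result is the main theorem of section 5. If the weights of the plant move along a curved arc as the environment varies, the identifier can be steered to any environment, however long it has observed the plant. The proof uses the retention bound of section 4 as its main tool.

Active vibration control, the application given by Lo (2009), illustrates the distinction. A propagation path acts on a tone through a gain and a phase shift. The optimal identifier retains an uncertain gain, but it can be made to lose an uncertain phase.

## 2 Formulation of Parallel Operation

The plant has a scalar output,

$$y(t)=f(x_t,\theta)+\xi_t. \tag{2.1}$$

Here $x_t$ consists of finitely many past outputs and present and past inputs, $f$ is continuous, and the inputs are known vectors with $\|u(t)\|\le B$. The environment $\theta$ is constant in time and has a prior on a compact set $\Theta$. The $\xi_t$ are $N(0,\sigma^2)$ variables, independent of each other and of $\theta$.

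The posterior $\pi_t$ of $\theta$ given the record before time $t$ is called the belief. The optimal series-parallel identifier is

$$\hat y(t)=\int f(x_t,\theta)\,\pi_t(d\theta),\qquad \pi_{t+1}(d\theta)\propto e^{-(f(x_t,\theta)-y(t))^2/2\sigma^2}\pi_t(d\theta). \tag{2.2}$$

Lo (2009) assumes bounded outputs. We use gaussian noise, under which every record is possible. Equation 2.2 is then the only optimal identifier that is continuous in the record, so its response to its own outputs is unambiguous.

The identifier observes the plant for an arbitrary finite time and is switched to parallel operation at time 0. For $t\ge0$, the value $\hat y(t)$ replaces $y(t)$, both in later regressors and in the update:

$$\pi_{t+1}(d\theta)\propto e^{-(f(x_t,\theta)-\hat y(t))^2/2\sigma^2}\pi_t(d\theta). \tag{2.3}$$

**Definition 1.** A belief is *reachable* if some finite input sequence produces it from $\pi_0$ under equation 2.3. The identifier is *steerable* if, for every $\theta^*\in\Theta$ and $\epsilon>0$, some reachable belief gives probability greater than $1-\epsilon$ to the $\epsilon$-neighborhood of $\theta^*$.

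Our negative results concern plants in which, as in theorem 4 of Lo (2009), the environment enters only through linear weights:

$$f(x_t,\theta)=f_0(x_t)+v(\theta)\cdot u(t). \tag{2.4}$$

The known term $f_0$ cancels from equation 2.3. Suppose a constant input $u$ is applied for $n$ steps. Write $w=v(\theta)\cdot u$, and let $m_t$ be the mean of $w$ under $\pi_t$. Completing the square gives

$$\pi_n(d\theta)\propto e^{-n(w-c_n)^2/2\sigma^2}\pi_0(d\theta),\qquad c_n=\frac1n\sum_{t=0}^{n-1}m_t. \tag{2.5}$$

## 3 A Majority Implies Retention

The first theorem applies to every plant of the form 2.1 on which the environment has a bounded effect.

**Theorem 1.** *Assume $|f(x,\theta)-f(x,\theta')|\le R\sigma$ for all $x,\theta,\theta'$. Let $\epsilon=1-\pi_0(\{\theta^*\})$, and put*

$$k=\tfrac12-\epsilon\quad\text{if }R\le1,\qquad k=\frac1{4+R^2}-\epsilon^2\quad\text{if }R>1.$$

*If $k>0$, then for every input sequence $\pi_t(\{\theta^*\})$ is nondecreasing and*

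$$\sum_{t\ge0}\big(\hat y(t)-f(x_t,\theta^*)\big)^2\le \frac{4\sigma^2\epsilon^2}{k}.$$

**Proof.** We may assume $\epsilon>0$. Let $\epsilon_t=1-\pi_t(\{\theta^*\})$ and $o_t=\epsilon_t/(1-\epsilon_t)$. Put $d=(f(x_t,\theta)-f(x_t,\theta^*))/\sigma$, and let $E$ denote expectation under $\pi_t$ conditioned on $\theta\ne\theta^*$. With $\bar d_t=Ed$, we have

$$a_t:=(\hat y(t)-f(x_t,\theta^*))/\sigma=\epsilon_t\bar d_t,\qquad o_{t+1}/o_t=E\,e^{a_td-d^2/2}.$$

If $R\le1$, then $|d-a_t|\le1$, and the integrand is concave in $d$ on this range. Jensen's inequality bounds the ratio by $\exp(-(\frac12-\epsilon_t)\bar d_t^2)$.

If $R>1$, we use $a_td\le a_t^2+d^2/4$ and $e^{-d^2/4}\le1-d^2/(4+R^2)$. These bound the ratio by $\exp(\epsilon_t^2\bar d_t^2-\bar d_t^2/(4+R^2))$.

In both cases, induction gives $\epsilon_t\le\epsilon$ and $o_{t+1}\le o_te^{-k\bar d_t^2}$. Since $k\bar d_t^2\le1$, it follows that $o_t-o_{t+1}\ge ko_t\bar d_t^2/2$. Therefore

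$$\sum_t a_t^2\le\epsilon\sum_t o_t\bar d_t^2\le 2\epsilon o_0/k\le4\epsilon^2/k.\qquad\blacksquare$$

Without a majority, the inputs can take complete control of the belief.

**Theorem 2.** *In equation 2.4, let $\Theta=\{1,\dots,K\}$, with $v(1),\dots,v(K)$ affinely independent. If $0<\pi_0(i)<1/2$ for all $i$, then every belief with positive entries is reachable.*

**Proof.** Fix $i$. For every sufficiently small $d$, affine independence provides an admissible input with $(v(i)-v(j))\cdot u=d$ for all $j\ne i$. This input multiplies the weight of $i$, relative to all the others, by $\exp(-d^2(1-2\pi(i))/2\sigma^2)$. Hence, whenever $\pi(i)<1/2$, finitely many steps multiply that weight by any prescribed factor in $(0,1]$.

The beliefs with all entries in $(0,1/2)$ form a relatively open convex set. Since $K\ge3$, it contains the uniform belief. Subdivide the segment from $\pi_0$ to the uniform belief. To pass between consecutive points $\pi$ and $\pi'$, put $r_i=\pi'(i)/\pi(i)$ and multiply the weights in turn by $r_i/\max_jr_j$. If the subdivision is fine, all intermediate beliefs remain in the set. Thus the uniform belief is reachable.

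Finally, let the target $\pi^*$ have its largest entry at 1. Starting from the uniform belief, multiply each weight $i\ne1$ by $\pi^*(i)/\pi^*(1)$. This is possible because $\pi(i)\le\pi(1)$ and $K\ge3$ imply $\pi(i)<1/2$. $\blacksquare$

For small $B$, the plant of theorem 2 has $R\le1$. The threshold $1/2$ in theorem 1 is therefore exact.

## 4 Straightness Implies Retention

When the belief has a density, no environment has a majority. We now show that retention still holds if the environment enters through one weight. This covers equation 2.4 whenever $v(\Theta)$ lies on a straight line.

For a compactly supported distribution $\nu$ on the real line, let $m(\nu)$ and $\operatorname{sd}(\nu)$ be its mean and standard deviation. For $a\ge0$, define

$$U_a\nu(dw)\propto e^{-a(w-m(\nu))^2}\nu(dw),\qquad \Phi(\nu)=m(\nu)+25\operatorname{sd}(\nu).$$

Write $\nu\preceq\nu'$ if $\nu'$ has a nondecreasing density with respect to $\nu$. This is the likelihood ratio order (Karlin & Rubin, 1956). It is transitive and implies $m(\nu)\le m(\nu')$. It is preserved by $U_a$, because the relative density is multiplied by a constant times $e^{2a(m(\nu')-m(\nu))w}$.

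The idea is that a step can increase $\Phi$ only if the result consists of two clusters. In that case we discard the left one.

**Lemma 1.** *For every $\nu$ and $a\ge0$, there is $\nu'\succeq U_a\nu$ with $\Phi(\nu')\le\Phi(\nu)$.*

**Proof.** Apart from trivial cases, we may assume $a>0$ and normalize so that $m(\nu)=0$ and $\operatorname{sd}(\nu)=1$. Let $E$ denote expectation under $\tilde\nu=U_a\nu$, and let $\tilde m=Ew$. For some $r>0$, we have $d\nu/d\tilde\nu=e^{aX}$ with $X=w^2-r^2$. The variable $H=e^{aX}-1$ has mean zero and the same sign as $X$. Put

$$\delta=EH^+=EH^-,\qquad D=E|X|,\qquad \Delta=1-Ew^2=E[XH].$$

Both $X^+$ and $H^+$ are nondecreasing in $w^2$, and both $X^-$ and $H^-$ are nonincreasing. Chebyshev's correlation inequality gives $\Delta\ge\delta D$. Also, $\tilde m=-E[wH]$ and $r^2\le1+D$. By the Cauchy-Schwarz inequality,

$$\tilde m^2\le E|H|\;E[w^2|H|]\le2\delta(2\delta r^2+\Delta). \tag{4.1}$$

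We have $\Phi(\tilde\nu)\le\tilde m+25\sqrt{1-\Delta}\le25+\tilde m-12.5\Delta$. If $\tilde m\le12.5\Delta$, take $\nu'=\tilde\nu$.

Suppose instead that $\tilde m>12.5\Delta$. Then $\tilde m>0$, and $\Delta<0.08$ because $\tilde m\le1$. Moreover $D<1/5$, since otherwise equation 4.1 would give $\tilde m^2\le(4/D^2+6/D)\Delta^2\le130\Delta^2$. It follows that $0.72<r^2<1.2$. With $P=\tilde\nu(w>0)$,

$$0<\tilde m\le r(2P-1)+E\big||w|-r\big|\le r(2P-1)+D/r,$$

so $P>1/3$. Let $\nu'$ be $\tilde\nu$ conditioned on $w>0$. Then $\nu'\succeq\tilde\nu$. Since $(w-r)^2\le|X|$ for $w>0$,

$$\int(w-r)^2\,d\nu'\le D/P<0.8^2.$$

Hence $\Phi(\nu')\le r+0.8+25(0.8)<25$. $\blacksquare$

**Theorem 3.** *Let $f(x,\theta)=f_0(x)+w(\theta)g(x)$, with $w$ real-valued and continuous, and let $\nu_t$ be the distribution of $w(\theta)$ under $\pi_t$. For every $\pi_0$, every noise variance, and every input sequence,*

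$$\sup_{t\ge0}|m(\nu_t)-m(\nu_0)|\le25\operatorname{sd}(\nu_0). \tag{4.2}$$

**Proof.** Along the given run, $\nu_{t+1}=U_{a_t}\nu_t$ with $a_t=g(x_t)^2/2\sigma^2$. Put $\nu_0'=\nu_0$, and use lemma 1 to choose $\nu_{t+1}'\succeq U_{a_t}\nu_t'$ with $\Phi(\nu'_{t+1})\le\Phi(\nu_t')$. By induction, $\nu_t\preceq\nu_t'$, so $m(\nu_t)\le m(\nu_t')\le\Phi(\nu_0)$. Replacing $w$ by $-w$ gives the lower bound. $\blacksquare$

**Remark.** Since $\pi_0$ is the true posterior at the switch, equation 4.2 implies

$$E\sup_t\big(m(\nu_t)-w(\theta)\big)^2\le26^2\,E\big(m(\nu_0)-w(\theta)\big)^2.$$

The inability to freeze the estimate thus costs at most a universal factor. Theorem 3 also applies to any plant of the form 2.4 while its input is held constant, with $w=v\cdot u$.

## 5 Curvature Implies Steerability

In this section the plant is given by equation 2.4, $\Theta$ is a compact interval, and $\pi_0$ has a positive continuous density $\rho_0$. If the prior has such a density, so does the belief after any finite record.

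We begin with a plant for which a constant input suffices. The proof exploits the preference of Bayesian posteriors for degenerate zeros of the error (Watanabe, 2009).

**Theorem 4.** *Let $\Theta=[-1,1]$ and $v(\theta)=(\theta,\theta^2,\theta^3)$. For every $\theta^*\in\Theta$ and $n\ge1$, some constant input gives, for all $\epsilon>0$,*

$$\pi_n(|\theta-\theta^*|>\epsilon)\le C\,\frac{\max\rho_0}{\min\rho_0}\,\epsilon^{-2}n^{-1/4},$$

*where $C$ depends only on $B$, $\sigma$, and $\theta^*$.*

**Proof.** The inputs with $\|u\|=B$ and $v'(\theta^*)\cdot u=0$ form a circle. The inputs $u$ and $-u$ produce the same beliefs, so $c_n(u)-v(\theta^*)\cdot u$ is an odd continuous function on this circle. Choose $u$ at which it vanishes. In equation 2.5, we then have $w-c_n=(\theta-\theta^*)^2L(\theta)$, where $L$ is affine and the norm of its coefficient vector is bounded above and away from zero.

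The integral of $e^{-n(w-c_n)^2/2\sigma^2}$ over $\Theta$ is therefore at least a constant times $n^{-1/4}$. On $\Theta$, either $|L'|$ or $|L|$ is bounded away from zero. Hence the integral over $|\theta-\theta^*|>\epsilon$ is at most a constant times $\epsilon^{-2}n^{-1/2}$. $\blacksquare$

With only two weights, there is no such circle of inputs. The main theorem shows that two are nevertheless enough.

**Theorem 5.** *Suppose two components $v_1,v_2$ of $v$ are twice continuously differentiable and satisfy*

$$v_1'\ne0,\qquad v_1'v_2''-v_2'v_1''\ne0\qquad\text{on }\Theta. \tag{5.1}$$

*Then the identifier is steerable.*

After a rotation of the input coordinates, condition 5.1 holds on a short interval around any point at which the curve $v$ has nonzero curvature.

The proof splits the belief between the two ends of a short chord of the curve and then rolls the chord along the curve. Reparameterizing $\Theta$ and changing a sign if necessary, we assume $v_1(\theta)=\theta$ and $v_2(\theta)=\gamma(\theta)$ with $\gamma''>0$. All other inputs are set to zero. The first lemma ensures that the chord has positive length.

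**Lemma 2.** *Under a constant input $u$, the sequences $m_n$ and $c_n$ in equation 2.5 converge to a common limit $c_\infty$, uniformly in $u$. Suppose that under $\pi_0$, the variable $w-\min w$ has a density $r(z)z^{\beta-1}$ near zero, where $\beta\in\{1/2,1\}$ and $r$ has a finite positive limit at zero. Then $c_\infty>\min w$.*

**Proof.** The number $c_n$ is a value of $w$, and $w$ is Lipschitz in $\theta$, uniformly in $u$. The normalizing integral in equation 2.5 is thus at least a constant times $n^{-1/2}$. It follows that the variance of $w$ under $\pi_n$ tends to zero uniformly. Theorem 3, restarted at time $n$, shows that $m_n$ is uniformly Cauchy. Its averages $c_n$ converge uniformly to the same limit.

For the second assertion, normalize so that $\min w=0$ and $\sigma=1$, and suppose $c_\infty=0$. For small $c\ge0$ and $\eta>0$, the probability $\pi_0(|w-c|\le\eta)$ is comparable to $\eta(c+\eta)^{\beta-1}$. Consequently,

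$$\pi_0(|w-c|\le j\eta)\le Cj\,\pi_0(|w-c|\le\eta)\qquad(j\ge1).$$

Take $c=c_n$ and $\eta=n^{-1/2}$. Summing over shells gives, for large $n$,

$$n\int(w-c_n)^2d\pi_n\le Ce^{1/2}\sum_{j\ge1}j^3e^{-(j-1)^2/2}<\infty.$$

Theorem 3 now gives $m_n=|m_n-c_\infty|=O(n^{-1/2})$. Hence $z_n=\sqrt n\,c_n$ is bounded and nonnegative.

Let $M(z)$ be the mean of a variable $W>0$ with density proportional to $W^{\beta-1}e^{-(W-z)^2/2}$. Substituting $W=\sqrt n\,w$ in equation 2.5 and using dominated convergence, we obtain $\sqrt n\,m_n=M(z_n)+o(1)$. Since $(n+1)c_{n+1}=nc_n+m_n$,

$$z_{n+1}-z_n=\frac{M(z_n)-z_n/2+o(1)}{n}. \tag{5.2}$$

Integration by parts gives $E[W(W-z)]=\beta$, so $M'=\operatorname{Var}W=\beta+zM-M^2$. The function $N=M-z/2$ therefore satisfies

$$N'=\beta-\tfrac12+z^2/4-N^2\ge-N^2,\qquad N(0)>0.$$

Thus $N$ is positive on $[0,\infty)$ and is bounded away from zero on bounded intervals. Equation 5.2 then forces $z_n\to\infty$, a contradiction. $\blacksquare$

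A pair $\chi=(\lambda,c)$ is called a *chord* if

$$\ell_\chi(\theta)=\gamma(\theta)-\lambda\theta-c$$

has two zeros $p<q$ in the interior of $\Theta$. These zeros, and $\operatorname{mid}(\chi)=(p+q)/2$, are continuously differentiable in $\chi$.

To *hold slope* $\lambda$ means to apply the constant input $b(-\lambda,1)$, where $b>0$ is fixed and small enough for this input to be admissible for all $\lambda\in\gamma'(\Theta)$. By equation 2.5, holding slope $\lambda$ for $n$ steps multiplies the density by $\exp(-T\ell_{(\lambda,\kappa)}^2)$, up to normalization. Here $T=nb^2/2\sigma^2$, and the *level* $\kappa$ is the average of the successive means of $\gamma(\theta)-\lambda\theta$.

We use Laplace's method in the following form. Let $\rho$ range over a compact family of positive continuous densities and $\chi$ over a compact set of chords, and let $\rho^T\propto\rho e^{-T\ell_\chi^2}$. As $T\to\infty$, the function $T^{-1}\log\rho^T$ tends to $-\ell_\chi^2$, and $\rho^T$ tends weakly to a distribution on $\{p,q\}$ with weights proportional to

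$$\rho(p)/|\ell_\chi'(p)|\quad\text{and}\quad\rho(q)/|\ell_\chi'(q)|. \tag{5.3}$$

Both limits are uniform.

The balance between the two ends of a chord is unstable. We maintain it by a shooting argument in the manner of Ważewski (1947), carrying along a continuous family of beliefs that tips from one end to the other.

**Definition 2.** Let $\chi(s)$ be a continuous path of chords, parameterized by a compact interval, with zeros $p(s)<q(s)$. The path is *balanced* if, for every $\delta>0$, there are a subinterval $[s_0,s_1]$, a number $T>1/\delta$, and reachable densities $\rho_s$ for $s\in[s_0,s_1]$, jointly continuous in $(s,\theta)$, such that:

1. $|T^{-1}\log\rho_s+\ell_{\chi(s)}^2|\le\delta$ on $\Theta$, for every $s\in[s_0,s_1]$.
2. The density $\rho_{s_0}$ gives probability at least $1-10^{-4}$ to the $\delta$-neighborhood of $q(s_0)$, and $\rho_{s_1}$ does the same for $p(s_1)$.

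As $\delta\to0$, condition 1 forces $\rho_s$ to concentrate on $\{p(s),q(s)\}$, uniformly in $s$.

**Definition 3.** A chord $\tilde\chi=(\lambda+h,\tilde c)$ with $h>0$ is a *turn* of $\chi=(\lambda,c)$ if $\operatorname{mid}(\tilde\chi)$ lies in the open middle third of $[p,q]$, and the function

$$\psi(\kappa)=\kappa+h\operatorname{mid}(\lambda+h,\kappa)-c \tag{5.4}$$

satisfies $\psi(\tilde c)=0$ and $\psi'(\tilde c)>0$.

Geometrically, $\psi(\tilde c)=0$ says that the old chord bisects the new one.

**Lemma 3.** *If $\chi(s)$ is balanced, and $\tilde\chi(s)$ is a continuous path with $\tilde\chi(s)$ a turn of $\chi(s)$ for every $s$, then $\tilde\chi(s)$ is balanced.*

**Proof.** Fix a tolerance $\tilde\delta$ for the new path. We choose a small $\zeta>0$, then a small $\delta$, and then a large $n$. By compactness, each choice can be made uniformly in $s$.

Put $w_s(\theta)=\gamma(\theta)-(\lambda+h)\theta$, where $\lambda$ and $h$ depend on $s$. Then $w_s(q)=c-hq$ and $w_s(p)=c-hp$. By definition 3, $\tilde c$ lies in the open middle third of $[w_s(q),w_s(p)]$, an interval of length $G(s)=h(q-p)$. Choose $\zeta$ so small that every $\kappa$ with $|\kappa-\tilde c|\le\zeta$ lies in this middle third, defines a chord $(\lambda+h,\kappa)$, and has $\psi'(\kappa)>0$. Require also that the zeros $P<Q$ of this chord, and its function $\ell^2$, differ from those of $\tilde\chi$ by less than $\tilde\delta/2$.

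At $\theta=P$ and $\theta=Q$, we have $\ell_\chi(\theta)=h\theta+\kappa-c$. Hence

$$\ell_\chi(Q)^2-\ell_\chi(P)^2=2h(Q-P)\psi(\kappa). \tag{5.5}$$

For some $g>0$ independent of $s$, this is at most $-g$ when $\kappa=\tilde c-\zeta$ and at least $g$ when $\kappa=\tilde c+\zeta$.

Take the family $\rho_s$ given by definition 2 for $\chi(s)$ and $\delta$. From $\rho_s$, hold slope $\lambda(s)+h(s)$ for $n$ steps. The resulting densities and levels $\kappa_n(s)$ are continuous in $s$.

Under $\rho_{s_0}$, the root mean square distance of $w_{s_0}$ from $w_{s_0}(q)$ is at most $10^{-2}G(s_0)+o(1)$ as $\delta\to0$. By theorem 3, every later mean lies within 26 times this distance of $w_{s_0}(q)$. For small $\delta$, it therefore lies within $G(s_0)/3$ of that value. The same argument applies at $s_1$, with $p$ in place of $q$. Thus, for every $n$,

$$\kappa_n(s_0)<\tilde c(s_0)-\zeta,\qquad\kappa_n(s_1)>\tilde c(s_1)+\zeta.$$

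There is consequently a subinterval $[\tilde s_0,\tilde s_1]$ on which $|\kappa_n-\tilde c|\le\zeta$, with $\kappa_n-\tilde c$ equal to $-\zeta$ at $\tilde s_0$ and to $\zeta$ at $\tilde s_1$. For large $n$, Laplace's method gives condition 1 on this subinterval with tolerance $\tilde\delta$.

At $\tilde s_0$, equation 5.5 and the old condition 1 give

$$\rho_{\tilde s_0}(P)/\rho_{\tilde s_0}(Q)\le e^{-T(g-2\delta)},$$

which tends to zero with $\delta$. The derivatives in expression 5.3 are bounded above and away from zero, independently of $\delta$. Hence, for small $\delta$ and then large $n$, the new belief gives probability at least $1-10^{-4}$ to the $\tilde\delta/2$-neighborhood of $Q$. At $\tilde s_1$ the same holds for $P$. This is condition 2. $\blacksquare$

**Proof of theorem 5.** First apply the constant input $(b,0)$. Lemma 2 with $\beta=1$, applied to $w$ and $-w$, shows that the belief concentrates at an interior point $\theta_0$. More precisely, we can reach densities

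$$\rho\propto\rho_0e^{-T_0(\theta-\theta_1)^2},\qquad\text{with }\theta_1\to\theta_0\text{ as }T_0\to\infty. \tag{5.6}$$

It suffices to consider interior targets $\theta^*\ne\theta_0$. By reflection, assume $\theta^*>\theta_0$. Fix $\epsilon>0$ and an interior point $\theta_-<\theta_0$, and put $\Lambda=\gamma'([\theta_-,\theta^*])$. Let

$$A(\lambda,c)=\int_\Theta(\lambda\theta+c-\gamma(\theta))^+d\theta$$

be the area that a line cuts off. Choose $A_1>0$ so small that every pair with $\lambda\in\Lambda$ and $0<A\le2A_1$ is a chord with $q-p<\epsilon/2$.

*Splitting the belief.* Let $\eta>0$ be small, with $\theta_-<\theta_0-\eta$ and $\theta_0+\eta<\theta^*$. For each $s\in[\theta_0-\eta,\theta_0+\eta]$, start from the density 5.6 and hold slope $\lambda(s)=\gamma'(s)$. The function $\gamma(\theta)-\lambda(s)\theta$ has a nondegenerate minimum at $s$. By lemma 2 with $\beta=1/2$, the levels converge uniformly to a continuous function $c(s)$ that lies strictly above this minimum.

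By theorem 3, $c(s)\to\gamma(\theta_0)-\lambda(s)\theta_0$ uniformly as $T_0\to\infty$. Choosing $\eta$ small and then $T_0$ large, we obtain a path of chords $\chi(s)=(\lambda(s),c(s))$ with areas in $(0,A_1]$.

At $s=\theta_0-\eta$, we have $p(s)<\theta_0-\eta$, while $q(s)\to\theta_0$ as $T_0\to\infty$. By expressions 5.6 and 5.3, the limiting weight of $q(s)$ tends to 1. Likewise, the weight of $p(s)$ tends to 1 at $s=\theta_0+\eta$. Fix $T_0$ so large that both weights exceed $1-10^{-5}$. Laplace's method then shows that $\chi(s)$ is balanced. Let $A_0>0$ be the smallest area on this path.

*Moving the chord.* The chords with $\lambda\in\Lambda$ and $A_0/2\le A\le2A_1$ form a compact set. By the implicit function theorem applied to equation 5.4, for all sufficiently small $h>0$ each of them has a turn, continuous in $(\chi,h)$, with

$$\tilde c=c-h\operatorname{mid}(\chi)+O(h^2).$$

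Now $\partial A/\partial c=q-p$ and $\partial A/\partial\lambda=(q-p)\operatorname{mid}(\chi)$. A turn therefore changes the area by only $O(h^2)$. This is the classical fact from Dupin's theory of floating bodies that a chord turning about its midpoint cuts off a constant area.

Apply $j$ successive turns to $\chi(s)$, each with $h(s)=(\gamma'(\theta^*)-\lambda(s))/j$. The area changes by $O(1/j)$ in total, so for large $j$ the chords stay in the compact set. By lemma 3, the final path is balanced. Its chords have slope $\gamma'(\theta^*)$, so they satisfy $p<\theta^*<q$, and $q-p<\epsilon/2$. Condition 1 of definition 2, with $\delta$ small, now gives a reachable belief with probability greater than $1-\epsilon$ within $\epsilon$ of $\theta^*$. $\blacksquare$

**Corollary 1.** *Under the assumptions of theorem 5, there is a dense $G_\delta$ set of input sequences, in the product topology, for which every point mass on $\Theta$ is a weak limit point of $(\pi_t)$.*

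**Proof.** Fix rational $\theta^*\in\Theta$, rational $\epsilon>0$, and an integer $n$. The input sequences for which $\pi_t(|\theta-\theta^*|<\epsilon)>1-\epsilon$ at some $t\ge n$ form an open set. It is dense, because theorem 5 applies after any finite initial segment. The conclusion follows from Baire's theorem. $\blacksquare$

**Example 1.** Let $u_1$ and $u_2$ be the in-phase and quadrature inputs of a path with gain $G>0$ and phase shift $\phi$:

$$y(t)=G\big(u_1(t)\cos\phi+u_2(t)\sin\phi\big)+\xi_t.$$

If only $G$ is uncertain, theorem 3 applies. If only $\phi$ is uncertain, with a uniform prior on a compact subinterval of $(0,\pi)$, then condition 5.1 holds. After any length of identification, some bounded input makes the identifier nearly certain of any phase in that interval.

**Remark.** The theorems concern the optimal identifier. For equation 2.4, it is a continuous recursive system whose finite-dimensional state consists of the regressor and the sums $\sum uu^{\mathsf T}$ and $\sum(y-f_0)u$. Fixed-weight sigmoidal networks approximate such systems uniformly on bounded records over a finite horizon (Schäfer & Zimmermann, 2007). By induction on time, their parallel outputs converge as well, so sufficiently close uniform approximants reproduce any finite steering episode. Closeness in mean square alone does not justify this inference.

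## 6 Conclusion

This letter examines whether the optimal accommodative identifier keeps an identified environment once it runs on its own outputs. It does so if one environment is sufficiently probable or if the environment enters through a single weight. Two weights on a curved arc are enough to destroy the guarantee, however accurate the identification was. The steering inputs constructed here depend on the belief at the switch and can be very long and finely tuned. The shortest steering time, and the behavior under random inputs, are not determined.

The failure comes from removing the noise. If samples from the predictive distribution are fed back instead, then $\pi_t(S)$ is a martingale for every Borel set $S$, and under any inputs it reaches $1/2$ with probability at most $2\pi_0(S)$. An accommodative identifier used as a simulator therefore has a protection with noise in its feedback loop that it loses without it.
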